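# Tracking Nonnegative Weights with Winnow: Relative Error ε Costs a Factor min(n, 1/ε) in ℓ₁ Movement, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far an on-line learner must move its weights to follow a shifting target to a given relative precision. The target is a vector of $n$ nonnegative weights that starts at zero, and each request is an arbitrary compact convex set containing the current target. The learner must match some point of that set to relative error $\varepsilon$ in every coordinate. Movement is measured in $\ell_1$. For $n\ge3$ and $0<\varepsilon\le1/4$, the optimal ratio of the learner's movement to the target's is $\Omega(\varepsilon^{-1}\ln(1+\varepsilon n))$ and $O(\min\{n,\varepsilon^{-1}\ln^2 n\})$. It is therefore $\min\{n,1/\varepsilon\}$ within a factor $O(\ln^2 n)$, at every such precision. The term $n$ is the known bound for exact tracking. The other upper bound comes from a weighted mistake bound for a variant of Winnow, which assumes a relative margin but no bound on the sizes of the weights or thresholds.

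**Keywords:** Winnow, Concept Tracking, Convex Body Chasing, Competitive Analysis

## 1. Introduction

This paper asks how the cost of tracking a moving weight vector depends on the precision required of the learner.

Mesterharm (2003) proved that Winnow (Littlestone, 1988), with a fixed minimum weight, tracks a shifting linear-threshold concept with
$$O\!\left(H\ln\!\big(\lambda/(\delta\zeta)\big)/\delta^2+N/\delta\right)$$
mistakes. Here $H$ measures the $\ell_1$ movement of the target, $\delta$ is the margin, $N$ is the noise, $\lambda$ bounds the one-norm of an instance, and $\zeta$ is the smallest positive attribute value. The bound is tied to a scale. The threshold is 1, and his remedy for small $\zeta$ brings in the size of the target instead. He also points to difficulties with negative weights and with margins that vary.

His proof accounts for the weight that each update adds or removes. This suggests charging the learner in the same units as the target, by the distance its weights travel. No scale then needs to be fixed, and the information about the target can be any convex constraint. The margin becomes a tolerance $\varepsilon$ on the relative error of each weight. Let $R(n,\varepsilon)$ be the best achievable ratio between the two distances, for nonnegative weights. We prove that
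$$\frac{\ln(1+\varepsilon n)}{4096\,\varepsilon}\ \le\ R(n,\varepsilon)\ \le\ \frac{224\ln^2(6912\,n/\varepsilon)}{\varepsilon}\qquad(n\ge3,\ 0<\varepsilon\le1/4).$$

With no tolerance, this is the convex body chasing problem of Friedman and Linial (1993). Linear upper bounds were found by Argue et al. (2021) and by Sellke (2020), whose algorithm has ratio $n$ in every $n$-dimensional normed space. Christianson (2026) proved an $\Omega(n)$ lower bound for every norm. Our bounds locate the precision at which this linear cost appears in $\ell_1$. It is already present at $\varepsilon=1/n$, and it disappears once $\varepsilon$ is much larger than $(\ln^2n)/n$.

The closest earlier work with a tolerance is that of Bhattacharya et al. (2023). They obtain ratio $O(\varepsilon^{-1}\ln(d/\varepsilon))$ for packing and covering constraints, where $d$ is the largest support of a covering constraint. Their lower bound is
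$$\Omega\!\left(\max\left\{\min\left\{1/\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big),\ \sqrt n\right\},\ \ln n\right\}\right).$$
Their upper bound has no dependence on scale, but it needs the coefficients of each constraint to have one sign. It has since been applied to submodular objectives (Buchbinder et al., 2025). Our upper bound covers all convex constraints at the price of one more logarithm and of $n$ in place of $d$. For these general constraints, our lower bound keeps growing past $\sqrt n$ until it reaches order $n$.

The algorithm is built from known parts. Keeping weights away from zero is the usual way to track (Littlestone and Warmuth, 1994; Auer and Warmuth, 1998). Our additive term is related to the share updates of Herbster and Warmuth (1998), which Blum and Burch (2000) used to control movement, and to the constraint-dependent shift of Bhattacharya et al. (2023). The linear multiplier appears in Cesa-Bianchi et al. (2007).

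The new ingredient is the potential function. The standard potential is the relative entropy between the target $u$ and the weights $w$ (Littlestone, 1989; Herbster and Warmuth, 2001). It charges $\ln(u_i/w_i)$ per unit of target movement, which is unbounded when there is no scale. This charge can be capped when all coefficients have one sign. With mixed signs, large terms may nearly cancel, and capping them separately destroys the cancellation. We sort the attributes into layers by $u_i/w_i$ and discount the layers according to how much target weight they hold. The two highest layers always receive almost the same discount, which preserves the cancellation, while the total charge stays polylogarithmic.

Section 2 states the algorithm and the results. Section 3 proves the mistake bound. Section 4 turns it into a movement bound and proves the lower bound. Section 5 treats special cases, and Section 6 concludes.

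## 2. Problem Statement and Solution

We first describe the learning problem and then the problem with convex requests. We write $z_+=\max(0,z)$.

### 2.1 Algorithm

Trial $t$ presents an instance $X^t\in[-1,1]^n$ and a threshold $\theta^t\in\mathbb R$. The label is $y^t\in\{-1,1\}$. An update uses a margin parameter $\delta^t\in[\delta,1]$, which may be supplied with the label or chosen by the learner. Only $\delta\in(0,1]$ is needed in advance.

> **Initialization.** Set $\alpha=\delta/16$, $\kappa=\alpha/n$ and $w^1=0$.
>
> **Prediction.** Predict $1$ if $w^t\cdot X^t\ge\theta^t$, and $-1$ otherwise.
>
> **Update.** After a correct prediction, keep the weights. After a mistake, put
> $$s^t=|\theta^t|+\sum_{i=1}^n|x_i^t|\,w_i^t,$$
> and for every $i$ set
> $$w_i^{t+1}=w_i^t+\frac{\delta^t}{16}\left[\Big(y^tx_i^t-\frac{\delta^t}{2}|x_i^t|\Big)w_i^t+\kappa s^t\right].$$

We call $s^t$ the *size* of the mistake. The weights stay nonnegative, and
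$$\|w^{t+1}-w^t\|_1\le\frac{\delta^t}{16}\Big(\frac32+\alpha\Big)s^t\le\frac{\delta^ts^t}{8}.\tag{1}$$

### 2.2 Concept

A concept sequence $C$ consists of vectors $u^1,\dots,u^T\in\mathbb R_+^n$, with $u^0=0$. As in Mesterharm (2003), its movement is measured by
$$H(C)=\sum_{i=1}^n\Big(u_i^T+\sum_{t<T}(u_i^t-u_i^{t+1})_+\Big)=\sum_{t=1}^T\sum_{i=1}^n(u_i^t-u_i^{t-1})_+ .$$
The margin is relative to the terms being added. The noise of trial $t$ is
$$\aleph^t=\Big(\delta^t\big(|\theta^t|+\textstyle\sum_i|x_i^t|u_i^t\big)-y^t(u^t\cdot X^t-\theta^t)\Big)_+ .$$

### 2.3 Mistake-bound

Let $M$ be the set of trials with a mistake, and let $L=\ln(108/\kappa)=\ln(1728\,n/\delta)$. Note that $L>7$.

**Theorem 1** *For every sequence of trials and every nonnegative concept sequence $C$,*
$$\sum_{t\in M}(\delta^t)^2s^t\ \le\ 448\,L^2H(C)+4\sum_{t\in M}\delta^t\aleph^t .$$

### 2.4 Movement Bounds

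A *request* is a nonempty compact convex set $K_t\subseteq\mathbb R_+^n$. A vector $w\ge0$ *serves* it with tolerance $\varepsilon$ if $K_t$ meets the box
$$B_\varepsilon(w)=\prod_{i=1}^n\big[(1-\varepsilon)w_i,\ (1+\varepsilon)w_i\big].$$
The learner starts at $w^0=0$. After seeing $K_t$, it chooses a vector $w^t$ that serves it and pays $\|w^t-w^{t-1}\|_1$.

Let OPT be the least $\ell_1$ length of a path that starts at $0$ and visits the requests in order, with no tolerance. Let $R(n,\varepsilon)$ be the infimum of the numbers $R$ for which some learner's expected cost is at most $R\cdot\mathrm{OPT}$ plus a constant on every fixed request sequence.

**Theorem 2** *Suppose request $K_t$ comes with a tolerance $\varepsilon_t\in[\varepsilon,1]$, where $\varepsilon>0$ is known. There is a deterministic learner, whose only state is its weight vector, that serves all requests with*
$$\sum_t\varepsilon_t\|w^t-w^{t-1}\|_1\le224\ln^2(6912\,n/\varepsilon)\cdot\mathrm{OPT}.$$

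**Theorem 3** *If $n\ge3$ and $0<\varepsilon\le1/4$, then $R(n,\varepsilon)\ge\ln(1+\varepsilon n)/(4096\,\varepsilon)$.*

**Corollary 4** *There are absolute constants $c,c'>0$ such that, for $n\ge3$ and $0<\varepsilon\le1/4$,*
$$c\min\{n,1/\varepsilon\}\le R(n,\varepsilon)\le c'\min\{n,\ \varepsilon^{-1}\ln^2n\}.$$

**Proof** The lower bound follows from Theorem 3 and $\ln(1+z)\ge\min(z,1)\ln2$. Sellke (2020) gives $R(n,\varepsilon)\le n$, which suffices when $\varepsilon\le1/n$. When $\varepsilon>1/n$, the logarithm in Theorem 2 is $O(\ln n)$. ■

## 3. Proof of Mistake-bound

We construct a potential $\Phi(u,w)$. We show that a move of the concept raises it by $O(L^2)$ per unit, and that a noiseless mistake lowers it by at least $(\delta^t)^2s^t/64$.

For now, let $u\ge0$ and let every $w_i$ be positive. Put $r_i=u_i/w_i$. For $j\ge0$, attribute $i$ is in *layer* $j$ if $jL<\ln r_i\le(j+1)L$. Attributes with $r_i\le1$ are in no layer. Let $J$ be the highest occupied layer, with $J=-1$ if there is none. We split $u_i(\ln r_i)_+$ among the layers by setting
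$$m_{ij}=u_i\min\{L,\ (\ln r_i-jL)_+\},$$
with $m_{ij}=0$ when $r_i\le1$. These numbers do not increase with $j$.

Let $\beta=1-\alpha/4$ and $\gamma=\kappa/64$. Set $Y_j=0$ for $j>J$, and for $j=J,\dots,0$ define
$$h_j=\sum_{i=1}^n(m_{ij}-\gamma Y_{j+2})_+,\qquad Y_j=h_j+\min\Big\{\beta Y_{j+1},\ \tfrac12Y_{j+1}+h_j\Big\}.\tag{2}$$
Layer $j$ is a *cut* if the second term of the minimum is strictly smaller. A cut counts its own layer twice and in return halves everything above it. The subtraction in $h_j$ removes an attribute from a layer when it is negligible next to the higher layers.

The potential is
$$\Phi(u,w)=Y_0+\sum_{i=1}^nw_i\varphi(r_i),\qquad
\varphi(r)=\begin{cases}1-\alpha+r\ln\alpha&0\le r\le\alpha,\\ 1-r+r\ln r&\alpha<r\le1,\\ 1-r&r>1.\end{cases}$$
Since $Y_0\ge0$ and $\varphi(r)\ge-r$,
$$\Phi(u,w)\ge-\|u\|_1 .\tag{3}$$

**Lemma 5** *Let $0\le j\le J$.*

*(a) $Y_j\ge Y_{j+1}/2$, and $Y_j\ge m_{ij}$ for every $i$.*

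*(b) If $j$ is not a cut, then $Y_j\ge1.4\,Y_{j+1}$.*

*(c) If $j\ge J-1$, then $Y_{j+2}=0$ and $j$ is not a cut.*

**Proof** Both terms of the minimum are at least $Y_{j+1}/2$. Hence
$$Y_j\ge h_j+Y_{j+1}/2\ge m_{ij}-\gamma Y_{j+2}+Y_{j+2}/4\ge m_{ij},$$
which proves (a).

If $j$ is not a cut, then $h_j\ge(\beta-\frac12)Y_{j+1}$, so $Y_j\ge(2\beta-\frac12)Y_{j+1}$. Since $\beta\ge63/64$, this proves (b).

For (c), we have $Y_{J+1}=Y_{J+2}=0$. Thus $J$ is not a cut and $Y_J=\sum_im_{iJ}$. If $J\ge1$, then $h_{J-1}=\sum_im_{i,J-1}\ge Y_J$, so $J-1$ is not a cut either. ■

We next write $Y_0$ as a weighted sum of the $m_{ij}$. Let $S_j=\{i:m_{ij}>\gamma Y_{j+2}\}$. Let $(c_j,\beta_j)$ be $(2,\frac12)$ at a cut and $(1,\beta)$ elsewhere. Define the discounts by $A_0=1$ and
$$A_{j+1}=\beta_jA_j-\gamma c_{j-1}|S_{j-1}|A_{j-1},$$
where the last term is omitted for $j=0$.

**Lemma 6** *For $0\le j<J$,*
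$$0<A_j/3\le(\beta_j-\alpha/8)A_j\le A_{j+1}\le\beta_jA_j .$$
*Moreover,*
$$Y_0=\sum_{j=0}^Jc_jA_j\sum_{i\in S_j}m_{ij}.\tag{4}$$

**Proof** The inequalities are immediate for $j=0$. For $j\ge1$, induction gives $0<A_{j-1}\le3A_j$. The subtracted term therefore lies between $0$ and $6\gamma nA_j\le\alpha A_j/8$.

Equation (2) can be written as
$$Y_j-\beta_jY_{j+1}+\gamma c_j|S_j|Y_{j+2}=c_j\sum_{i\in S_j}m_{ij}.$$
Multiply by $A_j$ and sum over $j$. The coefficients of $Y_1,\dots,Y_J$ vanish by the definition of the discounts, which leaves (4). ■

**Derivatives.** The *pattern* of a point $(u,w)$ records the cuts, the sets $S_j$, and, for each attribute, its layer or its case in the definition of $\varphi$. The pattern determines the $A_j$. On the points with a given pattern, (4) therefore shows that $\Phi$ agrees with one smooth expression. By the partial derivatives of $\Phi$ at a point, we mean those of this expression.

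These derivatives may be integrated along any closed segment on which $w>0$. Indeed, $\Phi$ is Lipschitz on the segment, and only finitely many patterns occur there. The derivative of $\Phi$ along the segment equals that of the smooth expression wherever the former exists and the point is not isolated among the points of its pattern. This excludes only a null set.

In this sense $\partial\Phi/\partial w_i=1-g_i$, where
$$g_i=\begin{cases}\max(r_i,\alpha)&\text{if }r_i\le1,\\ c_jA_jr_i&\text{if $i$ is in layer $j$ and }i\in S_j,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

The next lemma bounds the effect of a change of concept, however large the ratios $r_i$ are.

**Lemma 7** *For each $u\ge0$, the function $\Phi(u,\cdot)$ extends continuously to $\mathbb R_+^n$. The extension satisfies (3) and $\Phi(0,0)=0$. For all $u,u',w\ge0$,*
$$\Phi(u',w)-\Phi(u,w)\le6L^2\sum_i(u_i'-u_i)_++L\sum_i(u_i-u_i')_+ .\tag{6}$$

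**Proof** First let $w>0$. It suffices to show that $-L\le\partial\Phi/\partial u_i\le6L^2$. The term $w_i\varphi(r_i)$ contributes $\varphi'(r_i)\in[\ln\alpha,0]\subseteq[-L,0]$. By (4),
$$0\le\frac{\partial Y_0}{\partial u_i}\le(L+1)\sum_{j:\,i\in S_j}c_jA_j .\tag{7}$$

Suppose this sum is not empty. Let $k$ be its least index and let $j_i$ be the layer of $i$. All indices in the sum lie in $[k,j_i]$. The discounts are at most 1, never increase, and fall by at least half after each cut. So the cuts contribute at most 4. Those of the layers $k$, $k+1$ and $j_i$ that are not cuts contribute at most 3.

It remains to treat the layers $j$ with $k+2\le j<j_i$ that are not cuts. Put $Z_j=A_jY_j$. By Lemmas 5 and 6, $Z_{j+1}\le Z_j$ at a cut, and $Z_{j+1}\le Z_j/1.4$ elsewhere. Since $i\in S_k$,
$$Z_{k+2}\le Y_{k+2}<m_{ik}/\gamma\le u_iL\,e^L .$$
For $j<j_i$, Lemma 5(a) gives $Z_j\ge A_jm_{ij}=A_ju_iL$.

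Number the remaining layers $\nu=0,1,\dots$ in increasing order. Since $1.4>e^{1/3}$, layer number $\nu$ has $A_j\le\min(1,e^{L-\nu/3})$. These bounds sum to at most $3L+5$. Thus (7) is at most $(L+1)(3L+12)\le6L^2$, which proves (6) for $w>0$.

For the extension, let $p=\alpha/(4L)$. If $i$ is in layer $j$, then
$$A_j\le\beta^j\le\beta^{-1}e^{-\alpha(j+1)/4}\le\beta^{-1}r_i^{-p}.$$
Hence $|\partial\Phi/\partial w_i|\le1+3(u_i/w_i)^{1-p}$ in every case. This bound is integrable at $w_i=0$ and does not involve the other coordinates. So $\Phi(u,\cdot)$ is uniformly continuous on bounded sets, and it extends to the boundary. Inequalities (3) and (6) pass to the limit, as does $\Phi(0,w)=(1-\alpha)\|w\|_1$. ■

For the ordinary relative entropy, $g_i$ would equal $r_i$. We now show that our $g$ is still nearly proportional to $r$. To handle the threshold, set $r_0=g_0=1$. Let $G=\max_{1\le i\le n}g_i$.

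**Lemma 8** *At every point with $w>0$ there is a $\tau\in(0,1]$ such that*
$$|g_i-\tau r_i|\le\alpha\tau r_i+\alpha+\kappa G/6\qquad(i=0,\dots,n).$$

**Proof** By Lemma 5(c), an attribute in a layer $j\ge J-1$ has $g_i=A_jr_i$. If $J\le0$, take $\tau=1$. Then $|g_i-r_i|\le\alpha$ for every $i$.

If $J\ge1$, take $\tau=A_J$. An attribute in layer $J$ has $g_i=\tau r_i$, so $G\ge\tau e^{JL}$. Lemma 6 gives
$$\tau\le A_{J-1}\le\tau/(1-3\alpha/8)\le(1+\alpha)\tau,$$
which settles layer $J-1$.

For an attribute in a layer $j\le J-2$, both $g_i$ and $\tau r_i$ are nonnegative and at most
$$2A_je^{(j+1)L}\le6\,(3e^{-L})^{J-j-1}\,\tau e^{JL}\le18e^{-L}G=\kappa G/6 .$$

Finally, if $r_i\le1$, then both numbers lie in $[0,1]$. This suffices because $G\ge(e^L/3)^J\ge36/\kappa$. ■

The error $\kappa G/6$ can be very large. The additive term of the update pays for it, because that term raises the weight of the attribute attaining $G$, whether or not the attribute occurs in the instance.

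**Lemma 9** *On a trial with a mistake,*
$$\Phi(u^t,w^{t+1})-\Phi(u^t,w^t)\le-\frac{(\delta^t)^2s^t}{64}+\frac{\delta^t\aleph^t}{16}.$$

**Proof** We drop the superscript $t$ except on $\delta^t$. If $s=0$, the weights do not change and the claim is trivial, so assume $s>0$. Let $\eta=\delta^t/16$. Put $a_i=yx_i$ for $i\ge1$, and put $a_0=-y\theta$ and $u_0=w_0=1$. With sums over $i=0,\dots,n$,
$$\sum|a_i|w_i=s,\qquad\sum a_iw_i\le0,\qquad\sum(a_i-\delta^t|a_i|)u_i\ge-\aleph .\tag{8}$$

Let $b_i=a_i-\delta^t|a_i|/2$. For $i\ge1$, the update adds $\Delta_i=\eta(b_iw_i+\kappa s)$ to $w_i$. For $0<\xi\le1$, the vector $v=w+\xi\Delta$ is strictly positive. Set $v_0=1$, and evaluate $r$, $g$, $G$ and $\tau$ at $(u,v)$. For almost every $\xi$,
$$\frac{d}{d\xi}\Phi(u,v)=\Big(\eta b_0+\sum_{i\ge1}\Delta_i\Big)-\Big(\eta b_0+\sum_{i\ge1}g_i\Delta_i\Big).\tag{9}$$
By (8), the first bracket is at most $\eta s(\alpha-\delta^t/2)$.

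To bound the second bracket, substitute $w_i=v_i-\xi\Delta_i$ into the definition of $\Delta_i$ and solve. This gives
$$\Delta_i=\eta(b_i'v_i+\kappa_is),\qquad b_i'=\frac{b_i}{1+\xi\eta b_i},\qquad\kappa_i=\frac{\kappa}{1+\xi\eta b_i}.$$
Set $b_0'=b_0$. The denominators lie in $[29/32,35/32]$, and $|a_i|\le1$ for $i\ge1$. Therefore
$$\kappa_i\ge\kappa/2,\qquad|b_i'|\le2|a_i|,\qquad b_i'\ge b_i-3\eta|a_i| .$$
By (1), $\sum|a_i|v_i\le9s/8$, so $\sum|b_i'|v_i\le3s$.

Now apply Lemma 8 and use $v_ir_i=u_i$. The second bracket of (9), divided by $\eta$, is
$$\begin{aligned}
\sum_{i\ge0}b_i'v_ig_i+s\sum_{i\ge1}\kappa_ig_i
&\ge\tau\sum_{i\ge0}(b_i'-\alpha|b_i'|)u_i-3s\Big(\alpha+\frac{\kappa G}{6}\Big)+\frac{\kappa sG}{2}\\
&\ge\tau\sum_{i\ge0}\Big(a_i-\big(\tfrac{\delta^t}{2}+3\eta+2\alpha\big)|a_i|\Big)u_i-3\alpha s\\
&\ge-\aleph-3\alpha s .
\end{aligned}$$
The last step uses $3\eta+2\alpha\le\delta^t/2$, (8) and $0<\tau\le1$.

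Since $4\alpha\le\delta^t/4$, the derivative (9) is at most $\eta(\aleph-\delta^ts/4)$. Integrate over $\xi$, using the continuity from Lemma 7 at $\xi=0$. ■

**Proof of Theorem 1** The potential starts at $\Phi(0,0)=0$. On each trial, first move the concept and then update the weights. The concept moves upward by $H(C)$ in total, and downward by at most that much. By (6), these moves add at most $(6L^2+L)H(C)$. By (3), the final potential is at least $-H(C)$. Lemma 9 now gives
$$\sum_{t\in M}\Big(\frac{(\delta^t)^2s^t}{64}-\frac{\delta^t\aleph^t}{16}\Big)\le(6L^2+L+1)H(C)\le7L^2H(C).$$
Multiplying by 64 completes the proof. ■

## 4. Analyzing the Bound

We now derive the movement bound and show that no learner can do much better.

### 4.1 From Mistakes to Movement

Whenever a request is not served, we can build a trial on which the algorithm errs and on which every point of the request is noiseless.

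**Proof of Theorem 2** Run the algorithm with $\delta=\varepsilon/4$, so that $L=\ln(6912\,n/\varepsilon)$. Suppose the current vector $w$ does not serve $K_t$. Let $V>0$ be the $\ell_1$ distance from $B_{\varepsilon_t}(w)$ to $K_t$. By convex separation, there are $a\in[-1,1]^n$ and $b\in\mathbb R$ such that
$$a\cdot u\ge b\ \text{ for all }u\in K_t,\qquad a\cdot w+\varepsilon_tS=b-V,\qquad\text{where }S=\sum_i|a_i|w_i .$$
Let $D=b-a\cdot w=V+\varepsilon_tS$. Then
$$V\le D\le S+|b|\le D+2S<3D/\varepsilon_t .\tag{10}$$

With $f=\varepsilon_t/3$, present the trial
$$x_i=\frac{a_i+f|a_i|}{2},\qquad\theta=\frac{b-f|b|}{2},\qquad y=1,$$
with margin parameter $\varepsilon_t/4$. By (10),
$$w\cdot X-\theta=\tfrac12\big(f(S+|b|)-D\big)<0,$$
so the algorithm makes a mistake. Its size is $s\ge\frac{1-f}{2}(S+|b|)\ge V/3$. Every $u\in K_t$ has zero noise, since
$$u\cdot X-\theta\ge\frac f2\Big(|b|+\sum_i|a_i|u_i\Big)\ge\frac{f}{1+f}\Big(|\theta|+\sum_i|x_i|u_i\Big)$$
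and $f/(1+f)\ge\varepsilon_t/4$.

Repeat this step while the request is not served. Fix any $u\in K_t$. By Lemma 9 and (3), the sizes of these mistakes have a finite sum. If the process never stops, then the weights converge by (1), and $V$ tends to zero. Since $V$ is continuous in $w$, the limit serves the request. Let $w^t$ be the last vector or this limit.

By (1) and Lemma 9, each update lowers $\Phi(u,\cdot)$ by at least $\varepsilon_t/32$ times the distance it moves. By continuity,
$$\Phi(u,w^{t-1})-\Phi(u,w^t)\ge\frac{\varepsilon_t}{32}\|w^t-w^{t-1}\|_1\qquad\text{for every }u\in K_t .$$
Let $C$ be an optimal off-line path, so that $H(C)\le\mathrm{OPT}$. Summing as in the proof of Theorem 1 gives $\sum_t\varepsilon_t\|w^t-w^{t-1}\|_1\le32\cdot7L^2\,\mathrm{OPT}$. ■

### 4.2 The Lower Bound

The construction follows the recursive lower bounds for task systems on hierarchical spaces (Karloff et al., 1994; Blum et al., 2000; Bartal et al., 2006). In those bounds, random fluctuations give the off-line player a small advantage at every level. Here all subproblems at a level share the same coordinates, which keeps the dimension small. We also show that the tolerance costs only a factor $1-2\varepsilon$ per level. The linear bound for zero tolerance is due to Christianson (2026), and we do not use it.

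A *gadget* is a random sequence of requests $K_1,\dots,K_T$, with finitely many outcomes and with $K_T=\{0\}$. A *scaling learner* starts at $0$. After seeing $K_t$, it picks any $\mu_t\ge0$ and serves $\mu_tK_t$ with tolerance $\varepsilon$. Since $\varepsilon<1$, it must end at $0$. A gadget has *type* $(F,P)$ if the following hold.

1. Every scaling learner has expected movement at least $F\cdot\mathbb E[\min_t\mu_t]$.
2. $\mathbb E[\mathrm{OPT}]\le P$.

The *ratio* of this type is $F/P$. Multiplying all requests by a positive constant multiplies both $F$ and $P$ by that constant.

**Lemma 10** *Let $\varepsilon\le1/4$, and let $\ell$ be a positive integer. From a gadget with ratio $\rho>0$, one can build a gadget that uses $2^\ell$ more coordinates and has ratio at least $(1-2\varepsilon)(\rho+\ell/128)$.*

**Proof** Rescale the given gadget to have type $(1,1/\rho)$. Index the new coordinates by $\sigma\in\{-1,1\}^\ell$, and let $\Sigma$ be the probability simplex on them. For a vector $p$ on these coordinates, write $p(E)=\sum_{\sigma\in E}p_\sigma$.

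The new gadget begins with the request $\Sigma\times\{0\}$. For each $h=1,\dots,\ell$, it then runs $q$ blocks, where $q$ is chosen below. A block draws a fresh uniform sign $y$ and an independent copy $K_1,\dots,K_T$ of the old gadget. With $E=\{\sigma:\sigma_h=y\}$, it issues the requests
$$\{(p,v):\ p\in\Sigma,\ v\in p(E)K_t\},\qquad t=1,\dots,T .$$
These sets are compact and convex. After all the blocks comes the request $\{0\}$.

*Cost of a scaling learner.* Consider one block. The old coordinates are zero when it begins. Let $\bar w$ be the learner's vector on the new coordinates at that moment, and let $D$ be its movement in the new coordinates during the block.

At each request of the block, the learner's box contains a point $(p,v)$ of the scaled request. This point satisfies $v\in p(E)K_t$ and
$$p(E)\ge(1-\varepsilon)\bar w(E)-D .$$
Conditional on the past and on $y$, the old coordinates thus form a scaling learner for the old gadget, with scales $p(E)$. Their expected movement is at least $(1-\varepsilon)\mathbb E[\bar w(E)]-\mathbb E[D]$.

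The sign $y$ is independent of $\bar w$. Adding $\mathbb E[D]$, we find that the total expected movement in the block is at least
$$(1-\varepsilon)\,\mathbb E[\bar w(E)]=\frac{1-\varepsilon}{2}\,\mathbb E\|\bar w\|_1 .$$
The request just before the block required $p\in\Sigma$, so $(1+\varepsilon)\|\bar w\|_1\ge\min_t\mu_t$. Summing over the blocks, we may take
$$F=(1-2\varepsilon)\,\ell q/2 .$$

*Off-line cost.* For each $h$, choose $\sigma_h$ to be a least frequent sign among its $q$ blocks. Move to the vertex $\sigma$ of $\Sigma$ at the start and return to $0$ at the end, at cost 2. In a block with $y\ne\sigma_h$, stay still. In any other block, follow an optimal path for the old gadget, at expected cost at most $1/\rho$.

Let $Q$ be a sum of $q$ independent uniform signs. The expected number of costly blocks for each $h$ is $(q-\mathbb E|Q|)/2$. Hölder's inequality gives
$$\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}\ge\sqrt{q/3}\ge\sqrt q/2 .$$
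Hence
$$\mathbb E[\mathrm{OPT}]\le2+\frac{\ell q}{2\rho}-\frac{\ell\sqrt q}{4\rho}.$$

*Choice of $q$.* If $\rho\ge\ell/16$, take $q=\lceil256\rho^2/\ell^2\rceil\le512\rho^2/\ell^2$. Then we may take $P=\ell q/(2\rho)-2$, which is positive, and
$$\frac FP=\frac{(1-2\varepsilon)\rho}{1-4\rho/(\ell q)}\ge(1-2\varepsilon)\Big(\rho+\frac{4\rho^2}{\ell q}\Big)\ge(1-2\varepsilon)\Big(\rho+\frac{\ell}{128}\Big).$$
If $\rho<\ell/16$, take $q=1$. No block is then costly, so $P=2$. The ratio is $(1-2\varepsilon)\ell/4$, which also suffices. ■

**Proof of Theorem 3** In one dimension, the requests $\{1\},\{0\}$ form a gadget of type $(1,2)$. Apply Lemma 10 to it $k$ times, where
$$k=\min\Big\{\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\Big\lfloor\frac{n-1}{2}\Big\rfloor\Big\}\ge1,\qquad\ell=\Big\lfloor\log_2\frac{n-1}{k}\Big\rfloor\ge1 .$$
The result uses $1+k2^\ell\le n$ coordinates, and we fix any others at zero. Its ratio is at least $(1-2\varepsilon)^kk\ell/128\ge k\ell/256$.

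If $k=\lfloor(n-1)/2\rfloor$, then $k\ell\ge n/4\ge\ln(1+\varepsilon n)/(4\varepsilon)$. Otherwise $k\ge1/(8\varepsilon)$ and
$$(n-1)/k\ge\max(2,2\varepsilon n)\ge1+\varepsilon n,$$
so $\ell\ge\frac12\ln(1+\varepsilon n)$. In both cases $k\ell\ge\ln(1+\varepsilon n)/(16\varepsilon)$.

An ordinary learner is a scaling learner with every $\mu_t=1$. For a randomized learner, condition on its random choices. Repeating independent copies of the gadget removes any additive constant. ■

### 4.3 Limits of the Result

The bounds do not meet exactly. They differ by a factor $O(\ln n)$ when $\varepsilon\ge n^{-c}$ for a fixed $c<1$, and by $O(\ln^2n)$ in general. For $\varepsilon\le1/n$ they agree within a constant.

The movement bound assumes nonnegative weights. The coefficients of the constraints may have any signs. Writing a signed weight as $w_i^+-w_i^-$ gives an error relative to $w_i^++w_i^-$, which is weaker than an error relative to the difference.

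Theorem 2 does not claim polynomial time, because its learner may pass to a limit. Suppose instead that it stops working on a request once $V<\omega$. Every mistake then has size at least $\omega/3$, so Theorem 1 bounds the total number of updates by $O(L^2\,\mathrm{OPT}/(\varepsilon^2\omega))$. Each update needs one separation and $O(n)$ further operations.

## 5. Bounds on Specific Problems

We compare the results with earlier bounds in three settings.

### 5.1 Packing, Covering and Mixed Signs

Suppose a request is given by covering constraints $a\cdot u\ge1$ and packing constraints $a\cdot u\le1$, with $a\ge0$. If $w$ serves it with tolerance $\varepsilon<1$, then $(1+\varepsilon)w$ satisfies the covering constraints exactly and the packing constraints within a factor $(1+\varepsilon)/(1-\varepsilon)$. This is the kind of guarantee given by Bhattacharya et al. (2023), whose ratio is better than ours on such requests.

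Theorem 2 also applies to precedence constraints $u_i\le u_j$, to flow conservation, and to capacity constraints $\sum_ju_j\le Uu_i$ with arbitrary $U$. Every inequality $a\cdot u\ge b$ that holds on the request then holds for $w$ up to $\varepsilon\sum_i|a_i|w_i$. Rescaling a coordinate preserves relative error, so the theorem also holds for any weighted $\ell_1$ cost with fixed positive weights.

### 5.2 Tracking Concepts with Negative Weights

For mistake bounds, signed weights cause no difficulty.

**Corollary 11** *Let the threshold be 1, let $X^t\in[-1,1]^n$, and let $u^t\in\mathbb R^n$ with $u^0=0$. For a given $\delta\in(0,1]$, put*
$$N=\sum_t\Big(\delta\big(1+\textstyle\sum_i|x_i^tu_i^t|\big)-y^t(u^t\cdot X^t-1)\Big)_+ .$$
*The algorithm, run on the instances $(X^t,-X^t)$ with $\delta^t=\delta$, makes at most*
$$\frac{448\ln^2(3456\,n/\delta)}{\delta^2}\sum_t\|u^t-u^{t-1}\|_1+\frac{4N}{\delta}$$
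*mistakes.*

**Proof** Split $u^t$ into its positive and negative parts. This preserves the noise and the $\ell_1$ movement. Apply Theorem 1 with $2n$ attributes, and use $s^t\ge1$. ■

### 5.3 Tracking with Varying Margins

In the model of Mesterharm (2003), $X^t\in[0,1]^n$, $u^t\ge0$ and the threshold is 1. His noise on trial $t$ is $\hat\aleph^t=\big(\delta^t-y^t(u^t\cdot X^t-1)\big)_+$.

**Corollary 12** *In that model, suppose the margin $\delta^t\in[\delta,1]$ is revealed with the label. With margin parameters $\delta^t/3$ and lower limit $\delta/3$, the algorithm satisfies*
$$\sum_{t\in M}(\delta^t)^2=O\Big(H(C)\ln^2(2n/\delta)+\sum_t\delta^t\hat\aleph^t\Big).$$

**Proof** Write $z=u^t\cdot X^t$ and $d=\delta^t/3$. If $y^t=1$, then $z\ge1+3d-\hat\aleph^t$, so
$$d(1+z)-(z-1)\le-d+3d^2+\hat\aleph^t\le\hat\aleph^t .$$
If $y^t=-1$, then $z\le1-3d+\hat\aleph^t$, so $d(1+z)+(z-1)\le(1+d)\hat\aleph^t$. Hence $\aleph^t\le\frac43\hat\aleph^t$. Apply Theorem 1 with $s^t\ge1$. ■

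Each mistake is thus charged at its own margin, and neither $\zeta$ nor the size of the target appears inside a logarithm. With a constant margin and moderate $\zeta$, Mesterharm's bound is the better one, since it has a single logarithm and depends on $\lambda$ rather than $n$.

## 6. Conclusions

For nonnegative weights, $\ell_1$ movement and arbitrary compact convex requests, tracking to relative precision $\varepsilon\le1/4$ costs a factor $\min\{n,1/\varepsilon\}$, up to logarithms. A Winnow update with one additive term attains the $1/\varepsilon$ part without knowing the scale of the problem.

Three questions remain. We expect that the lower bound $\varepsilon^{-1}\ln(1+\varepsilon n)$ is the true order, but we have not proved it. We do not know whether $n$ can be replaced by the support size of the constraints while keeping the nearly linear dependence on $1/\varepsilon$. We also do not know whether the movement bound holds for signed weights when the error is relative to $|w_i|$.

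## References

C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *Journal of the ACM*, 68(5), 2021.

P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2):127–150, 1998.

Y. Bartal, B. Bollobás, and M. Mendel. Ramsey-type theorems for metric spaces with applications to online problems. *Journal of Computer and System Sciences*, 72(5), 2006.

S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2304.01889.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.

A. Blum, H. Karloff, Y. Rabani, and M. Saks. A decomposition theorem for task systems and bounds for randomized server problems. *SIAM Journal on Computing*, 30(5), 2000.

N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.

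N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

J. Friedman and N. Linial. On convex body chasing. *Discrete and Computational Geometry*, 9, 1993.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

H. Karloff, Y. Rabani, and Y. Ravid. Lower bounds for randomized $k$-server and motion-planning algorithms. *SIAM Journal on Computing*, 23(2), 1994.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

N. Littlestone. *Mistake Bounds and Logarithmic Linear-threshold Learning Algorithms*. PhD thesis, University of California, Santa Cruz, 1989.

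N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

C. Mesterharm. Tracking linear-threshold concepts with Winnow. *Journal of Machine Learning Research*, 4:819–838, 2003.

M. Sellke. Chasing convex bodies optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.
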